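# The Sharp Signal Threshold for Model-Free Variable Selection in Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel modal regression selects the variables along which the conditional mode has a nonzero gradient. We ask how small these gradients may be, and whether one variable can be screened without learning how the mode depends on the others. Suppose that the mode lies in a Sobolev reproducing kernel Hilbert space of order $s$ in $p\ge3$ variables, and that the noise density has a bounded second derivative and a nondegenerate peak. We prove that the smallest gradient norm permitting consistent selection is, up to constants,
$$(n\log^4 n)^{-\frac{s-1}{5s+p-1}}.$$
If the dependence on the other variables were known, $p-1$ could be replaced by $p/2$. For the conditional mean, such knowledge does not change the rate. The obstruction persists when the screened variable acts linearly: its coefficient is detectable at the rate $n^{-s/(5s+p-1)}$ and, up to logarithms, no faster. Both lower bounds hold for uniform inputs and strongly log-concave noise.

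**Keywords:** modal regression; variable selection; reproducing kernel Hilbert space; minimax rate; nonsmooth functional

**MSC:** 62G08; 62G10; 62C20

## 1. Introduction

Gradient-based methods call a variable active when the corresponding partial derivative of the regression function is nonzero [1,2]. They need no linear or additive structure, only a reproducing kernel Hilbert space (RKHS) containing that function. Guo et al. [3] combined this idea with kernel modal regression [4] in their robust gradient-based variable selection method (RGVS). They proved consistency under a self-calibration inequality, for gradient norms of order at least $n^{-1/16}$. Their smoothness condition on the noise is a bound on the second derivative of its conditional density, which may otherwise vary freely with the input.

We determine the signal strength that selection requires in this noise model. The central issue is the cost of not knowing how the response depends on the remaining variables.

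For the conditional mean there is no such cost. Comminges and Dalalyan [5] showed that a partial derivative in a Sobolev ball can be tested at the rate $n^{-(s-1)/(2s+p/2)}$, whether or not the function under the null hypothesis is known. Likewise, a linear coefficient remains estimable at the rate $n^{-1/2}$ beside a nonparametric component [6].

Much less is known for the mode. The minimax rate for the mode of one twice differentiable density is $n^{-1/5}$ [7]. Covariate effects on the mode have been tested within linear quantile models [8], and partially linear modal models have been studied under stronger smoothness conditions [9,10]. We know of no published minimax threshold for model-free modal variable selection.

Our contributions are as follows, and Table 1 compares the rates.

- We construct a selector that is consistent at a constant multiple of the rate in the abstract, and we prove that no selector is consistent at a sufficiently small multiple. The input density is unknown, and no self-calibration is assumed. Our exponent is always at least $1/12$, against at most $1/16$ in [3].
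- We show that knowing the null function improves the rate by a power of $n$, in contrast to mean regression.
- We determine the minimax exponent for a linear effect. It deteriorates with the number of other variables, although a single coefficient is tested.

Several ideas come from earlier work. Unbiased estimation of an approximating polynomial, with separate treatment of large signals, comes from the theory of nonsmooth functionals [11–13]. So does the use of priors with nearly equal moments. In that theory, $n$ is typically replaced by $n\log n$. We obtain $n\log^4n$ by splitting the modal score across bandwidths and using a different degree at each one. Our lower bounds hide the phase of a periodic perturbation, as in Stieltjes' example of distributions with equal moments [14]. The linear case also uses information percolation in the spirit of [15].

Section 2 describes the selector and Section 3 proves its consistency. Section 4 gives the matching lower bound, Section 5 treats linear effects, and Section 6 concludes.

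**Table 1.** Signal strengths for screening one variable.

| Target | Null function | General effect (gradient norm) | Linear effect (slope) |
|---|---|---|---|
| Mean [5,6] | known or unknown | $n^{-\frac{s-1}{2s+p/2}}$ | $n^{-1/2}$ |
| Mode, ours | known | $n^{-\frac{s-1}{5s+p/2}}$ (upper bound) | $n^{-1/5}$ (upper bound) |
| Mode, ours | unknown | $(n\log^4n)^{-\frac{s-1}{5s+p-1}}$ (sharp) | $n^{-\frac{s}{5s+p-1}}$ (sharp up to logarithms) |

## 2. Score-Based Variable Selection in Modal Regression

We observe $n$ independent copies of $(X,Y)\sim\rho$, where $X\in\mathcal X=[0,1]^p$ and
$$Y=f^*(X)+\epsilon .$$
The conditional density $P(\cdot|x)$ of $\epsilon$ has its mode at zero. Write $g_j^*=\partial f^*/\partial x_j$ and $\mathcal S^*=\{j:\|g_j^*\|_2>0\}$, with $\|\cdot\|_2$ the Lebesgue $L^2$ norm. The RKHS $\mathcal H_K$ is the Sobolev space with norm $\|f\|_K^2=\sum_{|\gamma|\le s}\|\partial^\gamma f\|_2^2$, and $\mathcal B_R$ is its closed ball of radius $R$.

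### 2.1. Variable Selection Based on Kernel Modal Regression

Let $\phi$ be the standard Gaussian density. The modal risk and its smoothed version are
$$\mathcal R(f)=\mathbb E\,P(f(X)-f^*(X)\,|\,X),\qquad \mathcal R^\sigma(f)=\mathbb E\,\sigma^{-1}\phi\big((Y-f(X))/\sigma\big).$$
RGVS maximizes a regularized empirical version of $\mathcal R^\sigma$ and thresholds the gradient norms of the maximizer.

The analysis in [3] assumes $\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\ge c\|f-f^*\|_K^2$ on a large ball. This cannot hold in our space. An orthonormal sequence $(f_l)$ in $\mathcal H_K$ tends to zero uniformly. Along $f=f^*+f_l$, the left side therefore tends to zero while the right side is constant.

We work instead with the modal score
$$\psi_\sigma(t)=-\sigma^{-2}\phi'(t/\sigma).$$

### 2.2. Variable Selection Based on Multiscale Modal Scores

We describe the test for $x_1$. Put $z=(x_2,\dots,x_p)$ and $d=p-1$. The constants $\varepsilon_0,r_0,c_W,C_1,\delta,C_T$ are fixed in Section 3. Let $k=2^J$ be the largest power of two not exceeding $\delta\log n$, and set
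$$1/h=\lfloor(nk^4)^{1/(5s+d)}\rfloor,\qquad a=h^s,\qquad\text{so that}\qquad nh^da^5\ge k^{-4}.\tag{1}$$

Partition $\mathcal X$ into cubes $I$ of side $h$. A *column* $B$ is the union of the $1/h$ cubes with the same range of $z$, and $\|f\|_B^2=h^{-d}\int_Bf^2$. Let $b_B(z)\in\mathbb R^D$ list a basis of the polynomials in $z$ of degree less than $s$, orthonormal for the uniform distribution on $B$. Define $b_I(x)$ in the same way for polynomials in $x$ on $I$. By scaling, both vectors are bounded independently of $h$.

The first quarter of the sample gives a pilot estimator $\tilde f$, constructed in Lemma 1. Let $c_B$ be its value at the center of $B$. For $\theta\in\Theta=\{\theta\in\mathbb R^D:|\theta|\le r_0\}$, put $u_\theta=c_B+\theta\cdot b_B$ and
$$G_\sigma(\theta)=h^{-d}\,\mathbb E[1_Bb_B\,\psi_\sigma(Y-u_\theta)],\qquad G=G_a,$$
$$H_I(\theta)=h^{-p}\,\mathbb E[1_Ib_I\,\psi_a(Y-u_\theta)],\qquad Q(\theta)=h\sum_{I\subset B}|H_I(\theta)|^2 .$$

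The value of $Q$ at the zero of $G$ measures the effect of $x_1$ in $B$. Rather than locate this zero to precision $a$, we average $Q$ against the weight $W(G/a)$, where
$$W(u)=\prod_{l=1}^D\operatorname{sinc}^{2D+2}(c_Wu_l)=\int e^{\mathrm i\omega\cdot u}\Lambda(d\omega).$$
Here $\operatorname{sinc}t=(\sin t)/t$. The probability measure $\Lambda$ is a convolution of uniform distributions, and it is supported in the unit ball when $c_W$ is small.

**Localization.** Compute sample averages $\hat G,\hat H_I$ on the second quarter of the sample. Define
$$\Gamma_B=\{\theta\in\Theta\cap a\mathbb Z^D:|\hat G(\theta)|\le2ak^3\},\qquad \tilde Q_B=\min_{\theta\in\Gamma_B}h\sum_{I\subset B}|\hat H_I(\theta)|^2 .$$

**Estimation of $Q$ and $W$.** From the remaining half, form independent samples with Poisson sizes. Two have mean size $n/16$. The others, $\mathcal Z_0,\dots,\mathcal Z_J$, have mean sizes $n_j=2^{-j}n/16$. The data suffice with probability tending to one, so we treat these samples as independent Poisson processes.

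The first two give unbiased estimators $\hat H_I',\hat H_I''$ of $H_I$, with sums divided by $n/16$. Put
$$\hat Q(\theta)=h\sum_{I\subset B}\hat H_I'(\theta)\cdot\hat H_I''(\theta).$$
Let $\sigma_j=2^{-j}ka$, so that $\sigma_J=a$. With the convention $\psi_{\sigma_{-1}}=0$, define
$$\xi_j(x,y)=\frac{1_B(x)\,\omega\cdot b_B(z)}{a\,n_jh^d}\,(\psi_{\sigma_j}-\psi_{\sigma_{j-1}})(y-u_\theta(x)).$$
Let $S_{j,l}$ be the $l$-th elementary symmetric polynomial in the values of $\xi_j$ on $\mathcal Z_j$. With $N_j=\lceil6C_1k2^{-j}+\sqrt k\,\rceil$, set
$$U_0=\prod_{\mathcal Z_0}(1+\mathrm i\xi_0),\qquad U_j=\sum_{l=0}^{N_j}\mathrm i^lS_{j,l}\quad(j\ge1),\qquad \hat W(\theta)=\operatorname{Re}\int\prod_{j=0}^JU_j\,\Lambda(d\omega).$$

> **Algorithm 1:** Multiscale modal variable selection
>
> Perform the following steps with each variable in the role of $x_1$.
>
> 1. If $\tilde f$ varies by more than $2\varepsilon_0$ on some line parallel to the $x_1$-axis, select the variable and skip Steps 2 and 3.
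> 2. Call $B$ *heavy* if $\tilde Q_B>4a^2k^6/h$, and then put $T_B=\tilde Q_B$. Otherwise put $T_B=\sum_{\theta\in\Gamma_B}\hat W(\theta)\hat Q(\theta)$. If $\Gamma_B$ is empty, put $T_B=0$.
> 3. Select the variable if $T=h^d\sum_BT_B>C_Ta^2$.
>
> **Output:** the set $\hat{\mathcal S}$ of selected variables.

## 3. Error Bounds and Variable Selection Consistency

Let $\mathcal P$ be the class of distributions satisfying the following assumptions.

**Assumption 1.** *The input has a density $w$ with $0<w_0\le w\le w_1$.*

**Assumption 2.** *Each $P(\cdot|x)$ is twice continuously differentiable, with $|P''|\le M$ and $P'(0|x)=0$. Moreover, $P''(t|x)\le-\kappa$ for $|t|\le t_0$, and $P(t|x)\le P(0|x)-\kappa t_0^2/2$ for $|t|>t_0$.*

**Assumption 3.** *The dimension $p\ge3$ and the integer $s>p/2$ are fixed, and $f^*\in\mathcal B_R$.*

Assumption 2 adds a nondegenerate peak to the noise condition of [3]. It allows skewness, heavy tails and secondary modes. We take $w_0\le1\le w_1$, $M\ge1/2$, $0<\kappa\le1/4$ and $0<t_0\le1/2$, which can always be arranged by enlarging the class.

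Let $\mathcal P(\varrho)$ be the subclass in which $\|g_j^*\|_2\ge\varrho$ for all $j\in\mathcal S^*$. Put
$$h_n=(n\log^4n)^{-1/(5s+d)},\qquad \mathcal D_j=\Big\|f^*-\int_0^1f^*\,dx_j\Big\|_2 .$$
Throughout, $n$ is large. In this section the constants $c,C>0$ do not depend on $n$, $\rho$ or $\delta$. "With high probability" means with probability tending to one uniformly over $\mathcal P$.

We use three standard facts. The first is the Bramble–Hilbert lemma [16]. If $\Pi$ is the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each cube, then in any dimension
$$\|f-\Pi f\|_2\le Ch^s\|f\|_K.\tag{2}$$
The second is the inequality $\|u'\|_2\le C(h^{-1}\|u\|_2+h^{s-1}\|u^{(s)}\|_2)$ on $[0,1]$, valid for $0<h\le1$ [17]. Applied along lines, it gives
$$\|g_j^*\|_2\le C(\mathcal D_j/h+h^{s-1}).\tag{3}$$
The third concerns a Poisson process with finite intensity $\nu$ and a bounded complex function $\xi$ [18]:
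$$\mathbb E\prod(1+\xi)=\exp\Big(\int\xi\,d\nu\Big),\quad\text{and hence}\quad\mathbb E\Big|\prod(1+\xi)\Big|^2=\exp\Big(\int(2\operatorname{Re}\xi+|\xi|^2)\,d\nu\Big).\tag{4}$$

The conditional mean of the score is
$$q_\sigma(u|x):=\mathbb E[\psi_\sigma(Y-u)\,|\,x]=\int P'(u-f^*(x)+\sigma t\,|\,x)\,\phi(t)\,dt.$$
A density with $|P''|\le M$ is bounded in terms of $M$. Therefore
$$|q_\sigma(u|x)-P'(u-f^*(x)|x)|\le M\sigma,\qquad|\psi_\sigma|\le C\sigma^{-2},\qquad\mathbb E[\psi_\sigma^2(Y-u)\,|\,x]\le C\sigma^{-3}.\tag{5}$$
For small $\sigma$ and $|u-f^*(x)|\le t_0/2$, Assumption 2 also gives $\kappa/2\le-\partial_uq_\sigma\le M$. In this range,
$$w(x)q_\sigma(u|x)=\lambda(x,u)\,(f^*(x)-u)+O(\sigma),\qquad c\le\lambda\le C.\tag{6}$$

**Lemma 1.** *For each fixed $\varepsilon_0>0$, there is an estimator $\tilde f\in\mathcal B_R$ such that $\|\tilde f-f^*\|_\infty\le\varepsilon_0$ with high probability.*

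**Proof.** Assumptions 1 and 2 give
$$\tfrac12\kappa w_0\int\min\{|f-f^*|^2,t_0^2\}\le\mathcal R(f^*)-\mathcal R(f)\le\tfrac12M\|f-f^*\|_\infty^2 .$$
The ball $\mathcal B_{2R}$ is compact in the uniform norm. Hence the left side exceeds a fixed positive constant whenever $f\in\mathcal B_R$ and $\|f-f^*\|_\infty\ge\varepsilon_0$. Also, $|\mathcal R^\sigma-\mathcal R|\le M\sigma^2/2$. Fix a small $\sigma$ and a sufficiently fine finite net of $\mathcal B_R$, and let $\tilde f$ maximize the empirical version of $\mathcal R^\sigma$ over the net. Hoeffding's inequality completes the proof. □

From now on we condition on a pilot with this accuracy. Step 1 then never selects an inactive variable. If Step 1 does not select $x_1$, equicontinuity of $\mathcal B_R$ gives $|f^*-c_B|\le4\varepsilon_0$ on every column, and we assume this below. Take $r_0=t_0/(4\sup|b_B|)$ and $4\varepsilon_0\le\min\{r_0,t_0/4\}$. Then (6) applies to $u_\theta$ for all $\theta\in\Theta$.

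Let $e_B$ be the $\|\cdot\|_B$-distance from $f^*$ to the polynomials in $z$ of degree less than $s$, and let $\tilde e_B=\|f^*-\Pi f^*\|_B$.

**Lemma 2.** *If $\varepsilon_0$ is small enough, $G$ has a zero $\theta^\circ$ with $|\theta^\circ|\le r_0/2$. On $\Theta$, the function $\sqrt Q$ is $C$-Lipschitz, and*
$$c|\theta-\theta^\circ|\le|G(\theta)|\le C|\theta-\theta^\circ|,\tag{7}$$
$$ce_B^2-C(\tilde e_B^2+a^2)\le Q(\theta)\le C(|\theta-\theta^\circ|^2+e_B^2+a^2).\tag{8}$$

**Proof.** The map $G$ is the gradient of a function whose Hessian on $\Theta$ has eigenvalues in $[-Mw_1,-\kappa w_0/2]$. The maximizer $\theta^\circ$ of this function over $\Theta$ satisfies $|\theta^\circ|\le C|G(0)|\le C(\varepsilon_0+a)\le r_0/2$. It is therefore a zero of $G$, and (7) follows.

Next, $\sqrt{Q(\theta)}=\|\Pi[w\,q_a(u_\theta|\cdot)]\|_B$. This gives the Lipschitz property and, by (6),
$$\sqrt{Q(\theta)}\le C(\|u_\theta-f^*\|_B+a).$$
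Let $u_{\theta^*}$ attain the distance $e_B$. Then $|\theta^*|\le4\varepsilon_0$, and (6) gives $|G(\theta^*)|\le C(e_B+a)$. By (7), $|\theta^*-\theta^\circ|\le C(e_B+a)$. This proves the upper bound in (8).

For the lower bound, put $F=\Pi f^*-u_\theta$, so that $\Pi F=F$. By (6),
$$\sqrt{Q(\theta)}\,\|F\|_B\ge\langle w\,q_a(u_\theta|\cdot),F\rangle_B\ge c\|F\|_B^2-C(\tilde e_B+a)\|F\|_B .$$
It remains to use $\|F\|_B\ge e_B-\tilde e_B$. □

Let $\theta^\bullet$ be a point of $a\mathbb Z^D$ nearest to $\theta^\circ$. Since $|G(\theta^\bullet)|\le Ca$, we can fix $c_W$ so small that $W(G(\theta^\bullet)/a)\ge1/2$.

**Lemma 3.** *With high probability, the following hold in every column. The set $\Gamma_B$ contains $\theta^\bullet$ and lies within distance $Cak^3$ of $\theta^\circ$, so $|\Gamma_B|\le Ck^{3D}$. In addition,*
$$\Big|\tilde Q_B^{1/2}-\min_{\Gamma_B}Q^{1/2}\Big|\le ak^3h^{-1/2}.$$

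**Proof.** The number of columns, cubes and grid points is polynomial in $n$. Bernstein's inequality, (1) and (5) therefore give, simultaneously for all of them,
$$|\hat G-G|\le Cak^2\sqrt{\log n}+Ca^3k^4\log n\le ak^3,$$
$$|\hat H_I-H_I|\le Cak^2\sqrt{h^{-1}\log n}+Ca^3k^4h^{-1}\log n\le ak^3h^{-1/2}.$$
The claims follow from (7) and the triangle inequality. □

The next lemma produces the fourth power of the logarithm. The score increments at small bandwidths are noisy, but their means are small, so polynomials of low degree suffice for them.

**Lemma 4.** *For suitable $C_1$ and $\delta$, conditionally on the first half of the sample,*
$$|\mathbb E\hat W(\theta)-W(G(\theta)/a)|\le CJ2^{-\sqrt k},\qquad\mathbb E\hat W(\theta)^2\le h^{-1/2}.$$

**Proof.** Fix $|\omega|\le1$. Put $\mu_j=n_j\int\xi_j\,d\rho$ and $V_j=n_j\int\xi_j^2\,d\rho$. The means telescope to $\sum_j\mu_j=\omega\cdot G(\theta)/a$. By (1) and (5), for a suitable $C_1$,
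$$|\mu_j|\le C_1k2^{-j}\quad(j\ge1),\qquad V_j\le\frac{C}{a^2n_jh^d\sigma_j^3}\le C16^jk\quad(j\ge0).$$

By (4), $\mathbb EU_0=e^{\mathrm i\mu_0}$ and $\mathbb ES_{j,l}=\mu_j^l/l!$. For $j\ge1$, Taylor's formula gives
$$|\mathbb EU_j-e^{\mathrm i\mu_j}|\le\Big(\frac{e|\mu_j|}{N_j+1}\Big)^{N_j+1}\le2^{-\sqrt k}.$$
The $U_j$ are independent. Multiplying their means and integrating over $\omega$ proves the first claim.

For the second, (4) gives $\mathbb E|U_0|^2=e^{V_0}\le e^{Ck}$. For $j\ge1$, put $r=8^{-j}$. The Cauchy–Schwarz inequality and Parseval's identity give
$$|U_j|^2\le2r^{-2N_j}\sum_lr^{2l}S_{j,l}^2=\frac{r^{-2N_j}}{\pi}\int_0^{2\pi}\Big|\prod_{\mathcal Z_j}(1+re^{\mathrm it}\xi_j)\Big|^2dt.$$
By (4) again,
$$\log\mathbb E|U_j|^2\le\log2+2jN_j\log8+2r|\mu_j|+r^2V_j\le Cj\,(k2^{-j}+\sqrt k).$$
Since $J=\log_2k$, the sum over $j$ is at most $Ck$. Jensen's inequality now yields $\mathbb E\hat W^2\le e^{C_2k}\le n^{C_2\delta}$, with $C_2$ independent of $\delta$. Choose $\delta=1/(2C_2(5s+d))$ and use $h\le n^{-1/(5s+d)}$. □

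**Theorem 1.** *There is a constant $C^*$ with the following property. With high probability, Algorithm 1 selects no inactive variable, and it selects every $j$ for which $\mathcal D_j\ge C^*h_n^s$ or $\|g_j^*\|_2\ge C^*h_n^{s-1}$. In particular,*
$$\sup_{\rho\in\mathcal P(C^*h_n^{s-1})}\operatorname{Prob}\{\hat{\mathcal S}\ne\mathcal S^*\}\to0 .$$

**Proof.** It suffices to treat $x_1$ when Step 1 does not select it. Condition on the first half of the sample, and assume the conclusions of Lemmas 1 and 3. We first show that
$$ce_B^2-C(\tilde e_B^2+a^2)\le\mathbb ET_B\le C(e_B^2+a^2).\tag{9}$$

In a heavy column, $T_B$ is conditionally constant and within a factor of four of $\min_{\Gamma_B}Q$. Since $\theta^\bullet\in\Gamma_B$, (9) follows from (8).

In any other column, $\hat W$ and $\hat Q$ are independent and $\mathbb E\hat Q=Q$. As $2^{-\sqrt k}$ is smaller than every power of $1/k$, Lemmas 2–4 give
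$$\mathbb ET_B=\sum_{\theta\in\Gamma_B}W(G(\theta)/a)\,Q(\theta)+o(e_B^2+a^2).$$
The sum is at least $Q(\theta^\bullet)/2$. By (7) and (8), it is at most
$$C\sum_{\theta\in a\mathbb Z^D}\Big(1+\frac{|\theta-\theta^\circ|}{a}\Big)^{-2D-2}\big(|\theta-\theta^\circ|^2+e_B^2+a^2\big)\le C(e_B^2+a^2).$$
This proves (9).

We turn to the variance. The covariance matrices of $\hat H_I'$ and $\hat H_I''$ have trace at most $CV$, where $V=(nh^pa^3)^{-1}$. Independence across cubes gives
$$\operatorname{Var}\hat Q\le Ch(V^2+VQ).\tag{10}$$
By (1), $V\le a^2k^4/h$. In a column that is not heavy, Lemmas 2 and 3 give both $Q\le Ca^2k^6/h$ and $Q\le Ck^6(e_B^2+a^2)$ on $\Gamma_B$. Hence $\mathbb E\hat Q^2\le Ck^{12}h^{-1}a^2(e_B^2+a^2)$, and Lemma 4 yields
$$\mathbb ET_B^2\le Ck^{6D+12}h^{-3/2}a^2(e_B^2+a^2).$$
Put $\bar e^2=h^d\sum_Be_B^2$. The columns are conditionally independent and $d\ge2$, so
$$\operatorname{Var}T\le Ck^{6D+12}h^{d-3/2}a^2(\bar e^2+a^2)=o\big((\bar e^2+a^2)^2\big).$$

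By (2), $h^d\sum_B\tilde e_B^2\le Ca^2$. Chebyshev's inequality and (9) now show that, with high probability,
$$c\bar e^2-Ca^2\le T\le C(\bar e^2+a^2).$$
If $x_1$ is inactive, (2) in dimension $d$ gives $\bar e\le Ca$, so $T\le C_Ta^2$ for a suitable $C_T$. In general $\bar e\ge\mathcal D_1$, so $T>C_Ta^2$ once $\mathcal D_1/a$ exceeds a large constant. The proof is completed by (3) and $h\asymp h_n$. □

For comparison, we record what is possible when the null function is supplied.

**Corollary 1.** *Let $f_0\in\mathcal B_R$ be a known function of $z$. Within $\mathcal P$, the hypothesis $f^*=f_0$ can be tested consistently against either of the following alternatives:*

*(i) $\|g_1^*\|_2\ge\varrho_n$, where $\varrho_n\,n^{(s-1)/(5s+p/2)}\to\infty$;*

*(ii) $f^*=f_0+\beta x_1$ with $|\beta|\ge\varrho_n$, where $\varrho_n\,n^{1/5}\to\infty$.*

**Proof.** Reject if $\|\tilde f-f_0\|_\infty>\varepsilon_0$. Otherwise, with high probability, (6) applies with $u=f_0$.

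For (i), choose $h\to0$ with $h^{s-1}=o(\varrho_n)$ and $nh^{5s+p/2}\to\infty$, and put $a=h^s$. Replace $u_\theta$ by $f_0$ in $\hat Q$ and average over columns. Let $\bar Q$ be the mean of this statistic. Under the null, $\bar Q\le Ca^2$. Under the alternative, (3) and the proof of (8) with $F=\Pi(f^*-f_0)$ give $\bar Q/a^2\to\infty$. By (10), the variance is at most $Ch^p(V^2+V\bar Q)$, and $h^{p/2}V=o(a^2)$. Chebyshev's inequality gives the result.

For (ii), average $\psi_\sigma(Y-f_0(X))$ with $\sigma=n^{-1/5}$. By (5) and (6), the standard deviation is $O(\sigma)$. The mean is $O(\sigma)$ under the null and has modulus at least $c|\beta|-C\sigma$ under the alternative. □

## 4. Minimax Lower Bound

We place a small ripple on the noise density. At one phase, the ripple leaves the mode unchanged whatever its amplitude. A quarter period later, it moves the mode by an amount that can depend on $x_1$. We show that the data cannot distinguish the two phases.

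The parameters $a,h,k$ are now chosen anew, with $k\ge1$ and $ak\to0$. Fix a small $\eta\in(0,1/2]$ and put $\tau=ak/\eta$. Let $\zeta$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$A(y)=\phi(0)(y-y^3/6)-\int_0^y\phi(t)\,dt=O(y^5),$$
and define
$$P_{\alpha,r,\vartheta}(y)=\phi(y)+\frac{d}{dy}\Big\{\zeta(y/\tau)\Big[A(y)+\phi(0)\Big(\frac{a\alpha y^2}{2}-a^3r\sin\big(\tfrac ya-\alpha+\vartheta\big)\Big)\Big]\Big\}.\tag{11}$$

**Lemma 5.** *Let $|\alpha|\le k$, $|v|\le\eta$, $r=v/\cos v$ and $\vartheta\in\{0,\pi/2\}$. For small $\eta$ and large $n$, (11) is a probability density with $1/2\le-(\log P_{\alpha,r,\vartheta})''\le2$. Centered at its mode, it satisfies Assumption 2. The mode is $a\alpha$ if $\vartheta=0$, and $a(\alpha+v)$ if $\vartheta=\pi/2$.*

**Proof.** The perturbation of $\phi$ integrates to zero and is supported in $[-2\tau,2\tau]$. Its second derivative is $O(\tau^2+ak/\tau+|r|)=O(\tau^2+\eta)$, with absolute constants. The perturbation and its first derivative are therefore $O(\tau)$. This gives positivity and the bounds on $(\log P_{\alpha,r,\vartheta})''$.

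For $|y|\le\tau$,
$$P_{\alpha,r,\vartheta}'(y)=\phi(0)\big[-y+a\alpha+ar\sin(y/a-\alpha+\vartheta)\big].$$
This vanishes at the stated points, which lie in $[-\tau,\tau]$. Assumption 2 follows from unimodality, together with $|\phi''|<0.4$ on $\mathbb R$ and $-\phi''>0.26$ on $[-1/2,1/2]$. □

Let $X$ be uniform, and let $Y$ have conditional density $P_{\alpha(z),r(x),\vartheta}$, where $r(x)=v(x)/\cos v(x)$. It suffices to prove indistinguishability for a Poisson sample of mean size $2n$, since such a sample contains $n$ observations with probability tending to one.

Expectations below refer to the reference process with conditional density $P_{0,0,0}$. The likelihood ratio of column $B$ is $L_B=\prod(1+\Delta)$, where $\Delta=P_{\alpha,r,\vartheta}/P_{0,0,0}-1$ and the product runs over the observations in $B$. For each realization, $L_B$ extends holomorphically to complex $\alpha$ and $\vartheta$.

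Suppose that $|\operatorname{Im}(\vartheta-\alpha)|\le1$ wherever $r\ne0$. Then $\Delta$ has mean zero and
$$|\Delta|\le Ca^2k(1+|\alpha|)\,1_{\{|y|\le2\tau\}}.$$
By (4),
$$\mathbb EL_B=1,\qquad\mathbb E|L_B|^2\le\exp\Big\{C_0\,nh^da^5k^3\big(1+\sup_B|\alpha|^2\big)\Big\}.\tag{12}$$

**Lemma 6.** *Let $F(t,\vartheta)$ be a random entire function on $\mathbb C^N\times\mathbb C$, with period $2\pi$ in $\vartheta$. Suppose that each realization has Gaussian decay in $\operatorname{Re}t$, uniformly when the imaginary parts of $t$ and $\vartheta$ are bounded. Put $\Psi(\vartheta)=\int_{\mathbb R^N}F(t,\vartheta)\,dt$ and $\mathbf 1=(1,\dots,1)$. For $b\ge1$,*
$$\mathbb E|\Psi(\pi/2)-\Psi(0)|\le8e^{-b}\sup_{\vartheta\in\mathbb R,\,\pm}\int_{\mathbb R^N}\mathbb E|F(t\pm\mathrm ib\mathbf 1,\vartheta\pm\mathrm ib)|\,dt .$$

**Proof.** Denote the supremum by $M_b$. The function $\Psi$ is entire and periodic. Shifting the contours in $t$ shows that $\mathbb E|\Psi(\vartheta\pm\mathrm ib)|\le M_b$ for real $\vartheta$. Shifting the contour in $\vartheta$ then shows that the $l$-th Fourier coefficient of $\Psi$ has expected modulus at most $M_be^{-|l|b}$. Sum twice these bounds over $l\ne0$. □

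**Theorem 2.** *There is $c^*>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat{\mathcal S}}\ \sup_{\rho\in\mathcal P(c^*h_n^{s-1})}\operatorname{Prob}\{\hat{\mathcal S}\ne\mathcal S^*\}\ge\frac12,$$
*where the infimum is over all selectors. This remains true for uniform inputs and noise satisfying $1/2\le-(\log P)''\le2$.*

**Proof.** Take
$$k=48\log n,\qquad1/h=\lceil(nk^4)^{1/(5s+d)}\rceil,\qquad a=c_0h^s .$$
For small $c_0$ we have $C_0nh^da^5k^3\le1/k$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on $[1/4,3/4]^d$. In the column over $z_B+[0,h]^d$, write $\bar z=(z-z_B)/h$ and put
$$\alpha(z)=t_B\,\chi(\bar z),\qquad v(x)=\eta\sin(2\pi x_1/h)\,\chi(2\bar z-\tfrac12\mathbf 1).$$
Thus $\alpha=t_B$ wherever $r\ne0$. Draw the $t_B$ independently from the density
$$\varpi(t)=c_k\operatorname{sinc}^4(t/8)\,e^{-t^2/k},$$
conditioned on $|t|\le k$.

The normalizing constant $c_k$ and the second moment of $t_B$ converge to finite positive limits. Since $t_B^2\le k^2$, Chebyshev's inequality shows that $h^d\sum_Bt_B^2$ lies between two positive constants with prior probability tending to one. On this event, Lemma 5 gives the following.

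- Under both phases, $\|f^*\|_K\le Cah^{-s}\le R$ if $c_0$ is small.
- Under both phases, $\|g_j^*\|_2\ge ca/h$ for $j\ge2$, because $\partial_j\alpha$ vanishes on the support of $v$.
- The variable $x_1$ is inactive if $\vartheta=0$, and $\|g_1^*\|_2\ge ca/h$ if $\vartheta=\pi/2$.

Since $a/h\asymp h_n^{s-1}$, it remains to show that the two mixtures have total variation distance $o(1)$.

Apply Lemma 6 to one column, with $F(t,\vartheta)=\varpi(t)L_B(t,\vartheta)$. The joint imaginary shift leaves $\vartheta-\alpha$ real wherever $r\ne0$, so (12) applies. Using $|\operatorname{sinc}u|\le e^{|\operatorname{Im}u|}$, we obtain for real $t,\vartheta$ and $b\ge0$
$$\mathbb E|F(t\pm\mathrm ib,\vartheta\pm\mathrm ib)|\le C\exp\Big(\frac b2+\frac{b^2-t^2}{k}+\frac{t^2+b^2}{2k}\Big)=C\exp\Big(\frac b2+\frac{3b^2}{2k}-\frac{t^2}{2k}\Big).$$
With $b=k/6$, Lemma 6 gives $\mathbb E|\Psi(\pi/2)-\Psi(0)|\le C\sqrt k\,e^{-k/24}$. With $b=0$, the same display bounds the contribution of $|t|>k$ by $Ce^{-k/2}$.

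The two mixtures in one column are therefore at distance at most $C\sqrt k\,n^{-2}$. There are $h^{-d}\le n$ independent columns, so the total distance tends to zero. □

## 5. Variables with a Linear Effect

The alternatives in Theorem 2 oscillate, and their effect vanishes near the column boundaries. One might hope that a linear effect is much easier to find. The next result shows that, measured by $\mathcal D_1$, it is easier by at most a logarithmic factor.

**Theorem 3.** *Consider the distributions in $\mathcal P$ with $f^*(x)=\beta x_1+f_0(z)$ and unknown $f_0$.*

*(i) Algorithm 1 consistently distinguishes $\beta=0$ from $|\beta|\ge\sqrt{12}\,C^*(n\log^4n)^{-s/(5s+p-1)}$.*

*(ii) There are a constant $\gamma=\gamma(s,p)$ and a sequence $\beta_n\asymp n^{-s/(5s+p-1)}(\log n)^{-\gamma}$ such that the two worst-case error probabilities of any test of $\beta=0$ against $\beta=\beta_n$ sum to at least $1-o(1)$. This remains true for the inputs and noise of Theorem 2.*

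**Proof.** Part (i) follows from Theorem 1, since $\mathcal D_1=|\beta|/\sqrt{12}$.

For (ii), take
$$k=\log^3n,\qquad1/h=\lceil(nk^{2^d+1})^{1/(5s+d)}\rceil,\qquad a=c_0h^s/k,$$
with $c_0\le1$, so that $nh^da^5\le k^{-2^d-6}$. Let $\chi\ge0$ now be smooth and supported in $(-1,1)^d$, with integer translates summing to one. Put
$$\alpha(z)=\sum_{j\in\{0,\dots,1/h\}^d}t_j\,\chi(z/h-j),\qquad v(x)=\eta x_1 .$$
The $t_j$ are independent $N(0,k)$ variables conditioned on $|t_j|\le k$.

For small $c_0$, we have $\|f^*\|_K\le Cakh^{-s}\le R$. By Lemma 5, the two phases give $\beta=0$ and $\beta=\beta_n:=\eta a$, which has the stated order. Each column depends on the coefficients at its $2^d$ vertices, so neighboring columns are dependent. We remove this dependence by percolation.

*Step 1: a common minorant.* Suppose that each coefficient lies in the complex plane within distance one of $[-k,k]$. Then $|\alpha|\le k+1$ and $|\operatorname{Im}\alpha|\le1$, so (12) gives $\mathbb E|L_B-1|^2\le Ck^{-2^d-1}$ for real $\vartheta$. This region of $\mathbb C^{2^d}$ has volume at most $Ck^{2^d}$. The sub-mean value inequality on unit polydiscs yields
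$$\mathbb E\sup|L_B-1|^2\le C/k,$$
where the supremum is over real $|t_j|\le k$ and $\vartheta\in\{0,\pi/2\}$.

The infimum of $L_B$ over the same set thus has expectation tending to one. Fix $p_0=e^{-3}3^{-d}$. A constant multiple $\underline L_B$ of this infimum satisfies $0\le\underline L_B\le L_B$ and $\mathbb E\underline L_B=1-p_0$.

*Step 2: small clusters.* The data can now be generated as follows. Declare each column *open* with probability $p_0$, independently of everything else. Draw its data from the density $(L_B-\underline L_B)/p_0$ if it is open, and from $\underline L_B/(1-p_0)$ otherwise. Closed columns carry no information about $t$ or $\vartheta$.

Call two columns adjacent if they share a vertex. At most $(e3^d)^q$ connected sets of $q$ columns contain a given column. The probability that some such set is entirely open is therefore at most $ne^{-2q}$. With probability tending to one, every open cluster has at most $\log n$ columns. Given the open set, distinct clusters involve disjoint coefficients and are independent under each phase.

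*Step 3: one cluster.* Fix a cluster of $q\le\log n$ columns, with $N\le2^dq$ vertices. Let $\varpi$ be the density of $N$ independent $N(0,k)$ variables, and put
$$F(t,\vartheta)=\varpi(t)\prod_{B\text{ in the cluster}}\frac{L_B(t,\vartheta)-\underline L_B}{p_0}.$$
Because the translates of $\chi$ sum to one, the shift in Lemma 6 leaves $\vartheta-\alpha$ real. Each vertex belongs to at most $2^d$ columns, and $nh^da^5k^3=o(1/k)$. For $0\le b\le\sqrt k$, (12) therefore gives
$$\mathbb E|F(t\pm\mathrm ib\mathbf 1,\vartheta\pm\mathrm ib)|\le C^q\,\varpi(t)\,e^{|t|^2/(4k)}.$$

Apply Lemma 6 with $b=\sqrt k$, and use the case $b=0$ to discard the region outside $[-k,k]^N$. The two mixtures on the cluster are at distance at most
$$C^q\big(e^{-\sqrt k}+e^{-k/4}\big)\le n^C\exp(-\log^{3/2}n).$$
There are at most $n$ clusters, so the total variation distance tends to zero. □

In particular, no estimator of $\beta$ has error $o_P(\beta_n)$ uniformly over this partially linear model.

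## 6. Conclusions

For twice differentiable noise with a nondegenerate peak, the gradient signal required for model-free modal variable selection has exact order $(n\log^4n)^{-(s-1)/(5s+p-1)}$. Not knowing how the mode depends on the other variables costs a power of $n$, even when the screened variable acts linearly. In mean regression this cost is absent.

Algorithm 1 is a theoretical construction. It uses $s$ and the constants of the class, and we have not evaluated it numerically. We have not determined the exact logarithmic factor in Theorem 3, nor the thresholds for smoother noise, unknown smoothness or growing dimension.
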